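# Exact Limits of Distribution-Free Inference on the Quantile Breakdown Frontier for Small Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantile breakdown frontier of Martínez-Iriarte (2023) measures how much selection bias a conclusion about a counterfactual policy can withstand. Its Gaussian inference theory assumes a smooth outcome distribution and a fixed share $\delta$ of newly treated individuals. We determine how far the two restrictions can be relaxed together. We let $\delta\to0$ and $n\delta\to\infty$, with finitely many covariate cells and a target gain proportional to $\delta$. Lower confidence bounds must be uniformly valid over continuous outcome distributions, but are judged only at smooth ones.

The Gaussian benchmark is attainable if $n\delta^2\to\infty$ and unattainable if $n\delta^2$ is bounded. If $n\delta^2\to0$, inference at a single quantile pays a logarithmic search penalty. When $n\delta$ is at least of order $\log n$, we find the penalty exactly, construct a bound that attains it, and obtain the exact power envelope under a nondegeneracy condition. Certifying a conclusion requires $\gamma^*\log(1/\delta)$ newly treated observations, for an explicit sharp constant $\gamma^*$.

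## 1 Introduction

This paper asks how small a counterfactual policy can be before a sensitivity analysis of its quantile effects loses its statistical content. A policy maker plans to treat an additional share $\delta$ of the population, and hopes to raise the $\tau$-quantile of an outcome by at least $g$. Martínez-Iriarte (2023) shows that this conclusion is guaranteed as long as the newly treated do not differ too much from comparable individuals who are already treated. The tolerated difference is the *quantile breakdown frontier*. For fixed $\delta$ and a fixed smooth distribution, he gives a $\sqrt n$-consistent, asymptotically Gaussian estimator of it.

One would like to improve this result in two ways. The first is to cover small policies, which lie between the global and the marginal effects studied there. The second is to make coverage independent of smoothness. Order statistics do this for a single quantile at no first-order cost, and the formula for the frontier contains no density.

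We show that the two improvements conflict, and we compute the cost. The frontier depends on the probability of a window of length $g$ that starts at the unknown quantile. The quantile is known only to within $n^{-1/2}$. When $g$ is of order $\delta\ll n^{-1/2}$, about $1/(\delta\sqrt n)$ disjoint windows could be the relevant one. A valid bound must allow for any excess mass that could hide in one of them, even if the data are in fact smooth.

Throughout, covariates have finite support, $\delta\to0$, $n\delta\to\infty$, and $g=m\delta$ with $m>0$. A lower confidence bound is *honest* if it has asymptotic level $1-\alpha$ uniformly over laws with a continuous outcome and treated cell probabilities bounded below. We evaluate honest bounds at laws with a positive Lipschitz density $f$ near the quantile $q$, and with a bounded density there among the newly treated. Put $v=mf(q)$. There are three main findings.

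1. Honest bounds can match the Gaussian benchmark if $n\delta^2\to\infty$. They cannot if $n\delta^2$ is bounded.

2. If $n\delta^2\to0$ and $n\delta/\log n\to\infty$, then, outside an event of limiting probability at most $\alpha$, an honest bound falls short of the frontier by at least
$$(1+o(1))\sqrt{\frac{v\log\{1/(n\delta^2)\}}{n\delta}}.$$
The constant is sharp. If a certain variance is positive, we also obtain the exact power envelope at the next order, $(n\delta)^{-1/2}$. It is not the Gaussian one.

3. If $n\delta\sim\gamma\log(1/\delta)$, the shortfall does not vanish. Below an explicit $\gamma^*$, no honest bound certifies a given true conclusion with limiting probability above $\alpha$. Above $\gamma^*$, our bound certifies it with probability tending to one.

**Related Literature** Breakdown analysis of this kind goes back to Kline and Santos (2013) and Masten and Poirier (2020), and marginal effects on unconditional quantiles to Firpo, Fortin and Lemieux (2009). The closest work is Martínez-Iriarte (2023), whose parameter we adopt. To our knowledge, no lower bounds for inference on it are available.

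Chu (1957) and Goldman and Kaplan (2018) construct intervals for differences of quantiles at fixed levels. Franguridi (2022) gives bands for the quantile density under smoothness. Donoho (1988) and Low (1997) establish limits to honest inference about densities. Armstrong and Kolesár (2018) optimize quantiles of the excess length of one-sided intervals at a chosen smooth function, and we use that criterion. Their theory concerns linear functionals on convex classes, where a single alternative is least favorable. Here the unknown quantile makes the functional nonlinear, and a growing mixture is needed.

We borrow several tools. Optimizing over a confidence set for a nuisance parameter is due to Berger and Boos (1994). Truncated likelihood ratios, and their degenerate limits, are standard in the detection of a bump at an unknown location (Ingster and Suslina, 2003; see Dümbgen and Walther, 2008, for densities). Equation (4) below has the form of the Erdős and Rényi (1970) law. Our contribution is to show that such a detection problem governs the frontier at one prespecified quantile, and to solve the resulting inference problem.

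**Notation** $\Phi$ is the standard normal CDF, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\rightsquigarrow$ denotes weak convergence. We fix $\tau\in(0,1)$ and $\alpha\in(0,1/2)$. Dependence on $n$ is often suppressed.

## 2 Small Policies and the Frontier

Let $Y$ be the outcome, $D$ the treatment, and $X$ a covariate with finite support. The policy assigns treatment $D_\delta\ge D$, and $S=D_\delta-D$ indicates the newly treated. We observe $n$ independent copies of $O=(Y,D,X,S)$.

Fix $\eta>0$. Let $\mathcal P_\delta$ be the set of laws of $O$ such that $F_Y$ is continuous, $\Pr(S=1)=\delta$, and $\Pr(D=1,X=x)\ge\eta$ for every $x$. Write $q=F_Y^{-1}(\tau)$ and $H_x=F_{Y|D=1,X=x}$. The frontier at $\tau$ is
$$c(P)=\frac{\tau-F_A(q+g)}{\delta},\qquad F_A(y)=\Pr(Y\le y,S=0)+\delta E[H_X(y)\mid S=1].\tag{1}$$

Its meaning is given by Lemma 1 of Martínez-Iriarte (2023). Suppose that the CDF of the treated potential outcome of the newly treated is within Kolmogorov–Smirnov distance $\bar c$ of $E[H_X(\cdot)\mid S=1]$. Under that paper's regularity conditions, if $\bar c\le c(P)$, the policy raises the $\tau$-quantile by at least $g$. We therefore say that a lower confidence bound $\hat L$ *certifies* the conclusion at bias $\bar c$ when $\hat L\ge\bar c$. Our proofs use only (1).

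Let $\xi_y=\mathbf 1\{Y\le y\}-H_X(y+g)$ and $W_y=\{S=0,\ y<Y\le y+g\}$. Define
$$a(y)=E[\xi_y\mid S=1],\qquad w(y)=\operatorname{Var}(\xi_y\mid S=1),\qquad \nu(y)=\Pr(W_y)/\delta .$$
Substituting $\tau=\Pr(Y\le q,S=0)+\delta\Pr(Y\le q\mid S=1)$ in (1) gives, for $g>0$,
$$c(P)=a(q)-\nu(q).\tag{2}$$
Since $|a|\le1$ and $\nu(q)\approx gf(q)/\delta$ at a smooth law, the relevant targets are of order $\delta$.

**Assumption 1 (Small Policies).** $\delta=\delta_n\to0$, $r:=\sqrt{n\delta}\to\infty$, and $g=m\delta$ for a fixed $m>0$.

**Definition 1 (Honesty).** A sequence of possibly randomized statistics $\hat L$, allowed to equal $-\infty$, is *honest* if
$$\limsup_{n}\sup_{P\in\mathcal P_{\delta_n}}P^n\{\hat L>c(P)\}\le\alpha.$$

The next assumption describes the laws at which we measure precision. It is never used for coverage.

**Assumption 2 (Regular Sequence).** The laws $P_n\in\mathcal P_{\delta_n}$ satisfy:

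1. The law of $(Y,D,X)$ does not depend on $n$, and $\Pr(D=1,X=x)>\eta$ for all $x$.
2. On some interval $U=[q-e_0,q+e_0]$, $Y$ has a positive Lipschitz density $f$.
3. On $U$, the law of $Y$ given $S=1$ has a density bounded uniformly in $n$.
4. $w(q)\to w\ge0$.

We write $c_n=c(P_n)$, $v=mf(q)$ and $\sigma^2=v+w$.

**Example 1.** Part 3 holds if the newly treated are drawn at random from the untreated. It also holds if they are the untreated with the lowest outcomes, provided $\Pr(D=0,Y<q-e_0)>0$. The latter is the unionization policy in Martínez-Iriarte (2023). Part 4 always holds along subsequences.

## 3 Limits of Honest Inference

If $q$ were known, the sample analog of (2) would have asymptotic variance $\sigma^2/r^2$. The Wald bound would satisfy $r(c_n-\hat L)\rightsquigarrow\mathcal N(z_\alpha\sigma,\sigma^2)$. We call this the Gaussian benchmark.

**Theorem 1 (The Gaussian Benchmark).** *Under Assumptions 1 and 2, for every honest $\hat L$ and every $\Delta>0$,*
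$$\limsup_n P_n^n\{r(c_n-\hat L)\le\Delta\}\le\Phi(\Delta/\sigma-z_\alpha).\tag{3}$$
*If $n\delta^2$ is bounded, the inequality is strict.*

Theorem 3 shows that (3) is attained when $n\delta^2\to\infty$. Now suppose that $n\delta^2\to0$, and let
$$\ell=\tfrac12\log\frac1{n\delta^2},\qquad K(b,v)=b\log(b/v)-b+v.$$
Up to a constant, $\ell$ is the logarithm of the number of candidate windows. Define $v_n>v$ by
$$n\delta\,K(v_n,v)=\ell.\tag{4}$$
The penalty turns out to be $v_n-v$. What remains after subtracting it is
$$T(\hat L)=r\{c_n-\hat L-(v_n-v)\}.$$
For $V,w\ge0$, define the critical value
$$\kappa(V,w)=\sup\{\sqrt V\,t+\sqrt w\,u:\ \Phi(-t)\Phi(-u)\ge\alpha\}.\tag{5}$$
When $V,w>0$, the supremum is attained at a unique point $(t^*,u^*)$, where the constraint binds.

**Theorem 2 (Penalty and Power Envelope).** *Let Assumptions 1 and 2 hold, with $n\delta^2\to0$ and $v_n\to V\in[v,\infty]$.*

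*(i) If $V=\infty$, then $\limsup_nP_n^n\{\hat L\ge\bar c\}\le\alpha$ for every honest $\hat L$ and every $\bar c\in\mathbb R$.*

*(ii) If $V<\infty$, then for every honest $\hat L$ and every $\Delta\in\mathbb R$,*
$$\limsup_nP_n^n\{T(\hat L)\le\Delta\}\le\frac{\alpha}{\Phi(-\Delta/\sqrt V)}.$$

*(iii) If $V<\infty$ and $w>0$, then for every $\Delta\in\mathbb R$,*
$$\max_{\hat L\text{ honest}}\ \limsup_nP_n^n\{T(\hat L)\le\Delta\}=
\begin{cases}\alpha\big/\Phi(-\Delta/\sqrt V), & \Delta<\sqrt V\,t^*,\\[4pt]
\Phi\big(\{\Delta-\kappa(V,w)\}/\sqrt w\big), & \Delta\ge\sqrt V\,t^*.\end{cases}$$

The limit $V$ is infinite exactly when $n\delta=o(\ell)$. If instead $\ell=o(n\delta)$, then $V=v$ and $v_n-v\sim\sqrt{2v\ell/(n\delta)}$. Letting $\Delta\to-\infty$ in (ii) gives the shortfall stated in the introduction. For $\delta=n^{-k}$ with $1/2<k<1$, the penalty is asymptotic to $\sqrt{(2k-1)v\log n/(n\delta)}$.

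**Remark 1 (Smoothness).** The alternatives in the proofs have positive likelihood ratios with respect to $P_n$ that are infinitely differentiable in the outcome. A differentiability assumption without a quantitative bound therefore does not remove the penalty. When $V=v$, these ratios also tend uniformly to one. A known Lipschitz constant for the density would exclude them, and our lower bounds do not cover that model.

**Remark 2 (Known Assignment Rules).** Suppose the policy treats the untreated with the lowest values of an observed score, up to a total share $\delta$. Our alternatives are equivalent to $P_n$ and keep $\Pr(S=1)=\delta$, so they obey the same rule. The proofs are unchanged if the score is added to $O$. Knowing such a rule therefore does not help. Knowing that $S$ is a lottery does restrict the model, and we do not treat that case.

## 4 Estimation and Inference

Let $\hat H_x$ be the empirical CDF of the treated in cell $x$. Let $\hat a(y)$ and $\hat w(y)$ be the sample mean and variance of $\mathbf 1\{Y_i\le y\}-\hat H_{X_i}(y+g)$ among the newly treated. Averages over empty sets are zero. Put
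$$\hat\nu(y)=r^{-2}\#\{i:O_i\in W_y\},\qquad \epsilon=r^{-1/2}+\delta^{1/2}.$$
For a sequence $\rho\to\infty$, let $I=\{y:|\hat F_Y(y)-\tau|\le\rho/\sqrt n\}$.

### 4.1 A simple bound

The first bound takes the least favorable Wald bound over the candidate quantiles:
$$\hat L_0(z)=\inf_{y\in I}\Big\{\hat a(y)-\hat\nu(y)-\frac zr\sqrt{\hat w(y)+\hat\nu(y)+\epsilon}\Big\}.$$

### 4.2 A bound for policies smaller than $n^{-1/2}$

At a regular law, the largest window count is predictable. The second bound predicts a ceiling $b$ and checks it. For $b\in[\epsilon,\delta^{-1/2}]$, let
$$\hat L[b]=\begin{cases}\displaystyle\inf_{y\in I}\big\{\hat a(y)-\kappa(b,\hat w(y))/r\big\}-b,&\text{if }\sup_{y\in I}\hat\nu(y)\le b,\\[4pt] \hat L_0(\rho),&\text{otherwise.}\end{cases}$$
An error in the first case requires two asymptotically independent events. The true window must pass the check, and $\hat a$ must be large enough. This explains the product in (5).

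To choose $b$, set aside $n_0=\lceil n/\ell\rceil$ observations, with empirical CDF $\hat F_0$ and empirical $\tau$-quantile $\hat q_0$. With $h_0=n_0^{-1/4}$, let
$$\hat v=m\{\hat F_0(\hat q_0+h_0)-\hat F_0(\hat q_0-h_0)\}/(2h_0).$$
The remaining steps use the other observations, with their number in place of $n$, and $\rho=\ell$. Let $\hat v_n>\hat v$ solve $r^2K(\hat v_n,\hat v)=\ell$. Let $\hat b$ be the point of $[\epsilon,\delta^{-1/2}]$ nearest to $\hat v_n+\ell^{-1/4}/r$. Set $\hat L_1=\hat L[\hat b]$.

**Theorem 3 (Attainment).** *Let Assumption 1 hold.*

*(i) $\hat L_0(z_\alpha)$ is honest for every $\rho\to\infty$. If $n\delta^2\to\infty$ and $\rho=\min\{1/\delta,n\delta^2\}^{1/4}$, then along every sequence satisfying Assumption 2,*
$$r\{c_n-\hat L_0(z_\alpha)\}\rightsquigarrow\mathcal N(z_\alpha\sigma,\sigma^2).$$

*(ii) If $n\delta^2\to0$, then $\hat L_1$ is honest. Along every sequence satisfying Assumption 2 with $v_n\to V<\infty$,*
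$$T(\hat L_1)\rightsquigarrow\mathcal N(\kappa(V,w),w).$$

**Remark 3.** When $w>0$, the single bound $\hat L_1$ attains the envelope at all such sequences and all $\Delta\ge\sqrt Vt^*$. These are the values of $\Delta$ at which the envelope is at least $\Phi(-u^*)$. For $V=w$ and $\alpha=0.05$, this covers all powers above $\sqrt\alpha\approx0.22$, and $\kappa\approx1.07\sqrt{V+w}$. We attain the other branch only with bounds tailored to $P_n$ and $\Delta$.

### 4.3 How many newly treated observations are needed?

**Corollary 1 (Sharp Sample Size).** *Let Assumptions 1 and 2 hold, with $c_n\to c_\infty>\bar c$ and $n\delta/\log(1/\delta)\to\gamma\in[0,\infty)$. Define*
$$\gamma^*=\frac1{2K(v+c_\infty-\bar c,\ v)}.$$
*If $\gamma<\gamma^*$, every honest $\hat L$ satisfies $\limsup_nP_n^n\{\hat L\ge\bar c\}\le\alpha$. If $\gamma>\gamma^*$, then $P_n^n\{\hat L_1\ge\bar c\}\to1$.*

With a known quantile, $n\delta\to\infty$ would suffice. The corollary allows $\bar c=0$, so the obstacle is present even when the policy effect is point identified.

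## 5 Conclusion

For small policies, distribution-free inference on the frontier costs nothing asymptotically when $\delta$ is large relative to $n^{-1/2}$. Well below that scale, it costs the amount defined by (4), and this cost cannot be reduced. The union application of Martínez-Iriarte (2023) has $n=266{,}956$ and $\delta=0.1$, so $n\delta^2\approx2670$, well on the favorable side. In that sample, $n\delta^2=1$ corresponds to a policy reaching about $0.2\%$ of workers. We have not found the exact envelope when $n\delta^2$ tends to a positive constant. In that case Theorem 1 shows only that every honest bound falls short of the benchmark.

## Appendices

### A Preliminary Results

Assumption 1 holds throughout. Write $P=P_n$ and $\psi=S\{\xi_q-a(q)\}$. Then $|\psi|\le2$, $E\psi=0$ and $E\psi^2=\delta w(q)$. Note that $n^{-1/2}=o(1/r)$ and $\delta/r=o(n^{-1/2})$. We use four elementary facts.

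*Local behavior.* Under Assumption 2, each $H_x$ has density at most $f/\eta$ on $U$. Moreover,
$$\nu(y)=\delta^{-1}\int_0^g f(y+z)\,dz-\Pr(y<Y\le y+g\mid S=1).$$
Hence, for $|y-q|\le e_0/2$,
$$\nu(q)=v+O(\delta),\qquad \nu(y)=\nu(q)+O(|y-q|).\tag{A.1}$$

*Size of the penalty.* If $n\delta^2\to0$, then $\ell\to\infty$ and eventually $\ell\le\log n$. If also $V<\infty$, put $s=\log(v_n/v)$. Then $s$ is bounded and $K(v_n,v)\asymp(v_n-v)^2\asymp s^2$, so
$$rs\asymp r(v_n-v)\asymp\sqrt\ell.\tag{A.2}$$

*Poisson approximation.* The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984). Consequently, among $n$ draws from $Q$, the points falling in a set $\mathcal E$ form a process within total variation $Q(\mathcal E)$ of a Poisson process with intensity $nQ$ on $\mathcal E$.

*The critical value.* The feasible set in (5) is closed and lies in $(-\infty,z_\alpha)^2$. As a function of $(\sqrt V,\sqrt w)$, $\kappa$ is thus a finite supremum of linear functions. It is convex and lower semicontinuous, hence continuous, on the segment from $(1,0)$ to $(0,1)$. By homogeneity it is continuous on the quadrant. Also $\kappa(1,0)=\kappa(0,1)=z_\alpha$.

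For $V,w>0$, the superlevel sets of the objective within the feasible set are compact, so a maximizer exists. Let $\lambda(t)=\Phi'(t)/\Phi(-t)$, which is strictly increasing. The maximizer is the unique solution of
$$\Phi(-t^*)\Phi(-u^*)=\alpha,\qquad\lambda(u^*)=\sqrt{w/V}\,\lambda(t^*).\tag{A.3}$$

**Lemma 1 (Neyman–Pearson).** *Let $\varphi_n\in[0,1]$ and $\log\Lambda_n\rightsquigarrow\mathcal N(-u^2/2,u^2)$ with $u>0$. If $\limsup E[\varphi_n\Lambda_n]\le\alpha'\in(0,1)$, then*
$$\limsup E\varphi_n\le\Phi(u+\Phi^{-1}(\alpha')).$$
*Along any subsequence attaining this bound, $E|\varphi_n-\mathbf 1\{\Lambda_n<k\}|\to0$, where $\log k=u\Phi^{-1}(\alpha')+u^2/2$.*

*Proof.* We have
$$E(1-\Lambda_n/k)_+-E\varphi_n+E[\varphi_n\Lambda_n]/k=E\big[|\mathbf 1\{\Lambda_n<k\}-\varphi_n|\,|1-\Lambda_n/k|\big]\ge0 .$$
The first term tends to $\Phi(u+\Phi^{-1}(\alpha'))-\alpha'/k$, which gives the bound. If the bound is attained, the right side tends to zero. The last claim follows because the limit law of $\Lambda_n$ has no atom at $k$. ∎

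**Lemma 2 (Alternatives).** *Let Assumption 2 hold. Let $(y,\beta,\omega)$ be sequences such that*
$$0\le y-q=O(n^{-1/2}),\quad 0\le\beta=O(1),\quad r^2\beta^2=O(\log n),\quad \delta\beta=o(n^{-1/2}),\quad\omega=O(1).$$
*Put $R=1+\beta\mathbf 1_{W_y}-\omega\psi/r$. For large $n$ there is $Q\in\mathcal P_\delta$ with $dQ/dP\ge1/2$ and*
$$c(Q)=a(q)-(1+\beta)\nu(y)-\omega w/r+o(1/r),\tag{A.4}$$
$$nE_P(dQ/dP-R)^2=O\big(n(y-q)^2\big)+o(1).\tag{A.5}$$

*Proof.* Let $\theta=(\log n)^{-2}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $(y,y+g)$ and equals one on $[y+\theta g,y+g-\theta g]$. In $\xi_q$, replace $\mathbf 1\{Y\le q\}$ by a smooth $[0,1]$-valued function that agrees with it outside $(q,q+\theta g)$. Call the result $\tilde\xi$, and put $\tilde\psi=S(\tilde\xi-E[\tilde\xi\mid S=1])$.

Fix smooth, nonnegative, nonzero functions $\phi_-$ and $\phi_+$, supported in $(q-e_0,q-e_0/2)$ and $(q+e_0/2,q+e_0)$ respectively. Set
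$$\frac{dQ}{dP}=1+(1-S)\{\beta\chi(Y)+\zeta_-\phi_-(Y)+\zeta_+\phi_+(Y)\}-\frac{\omega\tilde\psi}{r}.\tag{A.6}$$
Choose $\zeta_-$ so that $Q(Y\le y)=\tau$, and then $\zeta_+$ so that $Q$ has mass one. These are linear equations whose coefficients $E[(1-S)\phi_\pm(Y)]$ are bounded away from zero. Hence
$$\zeta_\pm=O(y-q+\delta\beta+\delta/r)=O(y-q)+o(n^{-1/2}).$$

For large $n$, it follows that $dQ/dP\ge1/2$, that $Q(S=1)=\delta$, and that the $\tau$-quantile of $Q$ is $y$. The total variation distance between $Q$ and $P$ is $O(n^{-1/2})$. Thus $Q\in\mathcal P_\delta$, and $H_x^Q-H_x=O(n^{-1/2})$ uniformly, where superscripts indicate the law.

The bounded densities on $U$ now give $E_Q[|\xi_y^Q-\xi_q|\mid S=1]=O(n^{-1/2})$. Therefore
$$a^Q(y)=a(q)-\frac\omega r\operatorname{Cov}_P(\xi_q,\tilde\xi\mid S=1)+O(n^{-1/2})=a(q)-\frac{\omega w}r+o(1/r).$$
Also $\nu^Q(y)=(1+\beta)\nu(y)+O(\theta\beta)$, and $r\theta\beta\to0$. With (2), this proves (A.4).

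Finally, the left side of (A.5) is $O(\theta r^2\beta^2+n\zeta_-^2+n\zeta_+^2+\theta\delta)$, which has the stated order. ∎

The lemma holds along arbitrary sequences. Its remainders are therefore uniform over families that satisfy its hypotheses uniformly.

**Lemma 3 (At the True Quantile).** *Let $P_n\in\mathcal P_{\delta_n}$ be arbitrary, with $\tau$-quantile $q$. Put*
$$A=r\{\hat a(q)-a(q)\},\qquad B=r\{\hat\nu(q)-\nu(q)\}.$$
*Then $EB^2\le\nu(q)$, $A=O_p(\sqrt{w(q)+\epsilon})$, $\hat w(q)=w(q)+O_p(1/r)$, and $\Pr(q\in I)\to1$.*

*Suppose also that $\sigma_n^2\ge\epsilon$, $w(q)/\sigma_n^2\to w'$ and $\nu(q)\{1-\delta\nu(q)\}/\sigma_n^2\to v'$, with finite limits. Then $(A,B)/\sigma_n\rightsquigarrow\mathcal N(0,\operatorname{diag}(w',v'))$.*

*Proof.* Chebyshev's inequality gives $\Pr(q\notin I)\le1/(4\rho^2)$. Since cell probabilities are at least $\eta$, we have $\hat H_x(q+g)-H_x(q+g)=O_p(n^{-1/2})$. The number $n_S$ of newly treated observations satisfies $n_S/r^2\to_p1$. Given $n_S$, these observations are i.i.d., so boundedness of $\xi_q$ gives the claim about $\hat w$. Next,
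$$A=\frac{r^2}{n_S}\cdot\frac1r\sum_i\psi(O_i)+O_p(\sqrt\delta),\qquad B=\frac1r\sum_i\{\mathbf 1_{W_q}(O_i)-P(W_q)\}.$$
The two normalized sums are uncorrelated, with variances $w(q)$ and $\nu(q)\{1-\delta\nu(q)\}$. After division by $\sigma_n$, their summands are bounded by $2r^{-3/4}$, and the remainder is $O_p(\delta^{1/4})$. Lindeberg's theorem applies. ∎

**Lemma 4 (Across Candidate Quantiles).** *Let Assumption 2 hold, with $\rho\to\infty$ and $\rho\sqrt\delta\to0$.*

*(a) $\sup_{y\in I}\{|\hat a(y)-\hat a(q)|+|\hat w(y)-\hat w(q)|\}=o_p(1/r)$.*

*(b) If $\rho=o(\delta\sqrt n)$, then $\sup_{y\in I}|\hat\nu(y)-\hat\nu(q)|=o_p(1/r)$.*

*(c) If $n\delta^2\to0$, $V<\infty$ and $\rho=\ell$, then $\Pr\{\sup_{y\in I}\hat\nu(y)>v_n+\ell^{-1/4}/(2r)\}\to0$.*

*Proof.* We have $\|\hat F_Y-F_Y\|_\infty=O_p(n^{-1/2})$. So, with probability tending to one, $I\subset J=[q-h,q+h]$, where $h=C\rho/\sqrt n$ for a constant $C$. Note that $h=o(1/r)$.

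(a) On $J$, both differences are bounded by a constant times
$$n_S^{-1}\#\{i:S_i=1,Y_i\in J\}+\max_x\{\hat H_x(q+g+h)-\hat H_x(q+g-h)\}.$$
This has expectation $O(h)$.

For (b) and (c), only observations with $S=0$ and $Y\in[q-h,q+h+2g]$ matter. This set has probability $o(1)$, so we may replace these observations by a Poisson process. Let $\mathbb M$ be its centered counting function. Then
$$r^2\{\hat\nu(y)-\nu(y)\}=\mathbb M(y+g)-\mathbb M(y).$$

(b) By Kolmogorov's inequality, the oscillations of $\mathbb M$ on $J$ and on $J+g$ are $O_p(\sqrt{nh})$. This is $o_p(r)$ because $h=o(\delta)$. Now use (A.1).

(c) Cover $J$ by $O(\ell^2e^\ell)$ intervals of the form $[y_0,y_1]$, with $y_1=y_0+g/\ell$. For $y$ in one such interval, write $\mathbb M(y+g)-\mathbb M(y)$ as
$$\{\mathbb M(y_1)-\mathbb M(y)\}+\{\mathbb M(y_0+g)-\mathbb M(y_1)\}+\{\mathbb M(y+g)-\mathbb M(y_0+g)\}.$$
The three processes are independent. The first is a martingale as $y$ decreases, and the third is a martingale as $y$ increases. Apply Doob's $L^2$ inequality to the exponentials of $s/2$ times these two martingales. This gives
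$$E\sup_{y\in[y_0,y_1]}e^{s\{\mathbb M(y+g)-\mathbb M(y)\}}\le16\exp\{\mu(e^s-1-s)\},$$
where $\mu=r^2v\{1+O(1/\ell)\}$ is the expected count in $(y_0,y_1+g]$. By (A.2), the exponent equals $r^2v(e^s-1-s)+O(1)$.

By (A.1), $r|\nu(y)-v|=O(\ell\sqrt\delta)=o(\ell^{-1/4})$ on $J$. An exceedance at $y$ therefore requires
$$\mathbb M(y+g)-\mathbb M(y)>r^2(v_n-v)+r\ell^{-1/4}/4.$$
Now $s(v_n-v)-v(e^s-1-s)=K(v_n,v)$. By Markov's inequality and (4), the probability of an exceedance in one interval is $O(\exp\{-\ell-rs\ell^{-1/4}/4\})$. By (A.2), the sum over all intervals is $O(\ell^2\exp\{-C'\ell^{1/4}\})$ for some $C'>0$, which tends to zero. ∎

### B Proofs

For a randomized bound, the indicator of an event is understood as its conditional probability given the data.

**Proof of Theorem 1.** Let $\varphi_n=\mathbf 1\{\hat L\ge c_n-\Delta/r\}$. Apply Lemma 2 with $y=q$ and $\beta=\omega/r$. Uniformly over bounded $\omega\ge0$,
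$$c(Q)=c_n-\omega\sigma^2/r+o(1/r).$$
We can thus choose $\omega=\omega_n\to\Delta/\sigma^2$ so that $c(Q)<c_n-\Delta/r$. Honesty gives $\limsup E_Q\varphi_n\le\alpha$.

Under $P$, Lindeberg's theorem gives
$$Z_n=\frac1{\sigma r}\sum_i\{\mathbf 1_{W_q}(O_i)-P(W_q)-\psi(O_i)\}\rightsquigarrow\mathcal N(0,1).$$
The function $dQ/dP-1$ has mean zero and tends uniformly to zero. By (A.5), its second moment is $\{\Delta^2/\sigma^2+o(1)\}/n$, and its sum over the sample is $(\Delta/\sigma)Z_n+o_p(1)$. Expanding the logarithm,
$$\log\frac{dQ^n}{dP^n}=\frac\Delta\sigma Z_n-\frac{\Delta^2}{2\sigma^2}+o_p(1).$$
Lemma 1 yields (3).

Now let $n\delta^2$ be bounded, and suppose that (3) is attained along a subsequence. By Lemma 1, along that subsequence,
$$\varphi_n-\mathbf 1\{Z_n<\Delta/\sigma-z_\alpha\}\to0\quad\text{in }P^n\text{-probability}.\tag{A.7}$$
Since $g=O(n^{-1/2})$, Lemma 2 applies with $y=q+g$, $\beta=2\Delta/(vr)$ and $\omega=0$. Call the resulting law $Q'$. By (A.1) and (A.4), $c(Q')=c_n-2\Delta/r+o(1/r)$. Honesty therefore requires $\limsup E_{Q'}\varphi_n\le\alpha$.

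By (A.5), $nE_P(dQ'/dP-1)^2=O(1)$. The sample likelihood ratio thus has bounded second moment, so (A.7) also holds under $Q'$. By (A.6), $dQ'/dP=1$ on $W_q\cup\{S=1\}$, so $Z_n$ has the same law under $Q'$ as under $P$. Hence $E_{Q'}\varphi_n\to\Phi(\Delta/\sigma-z_\alpha)>\alpha$ along the subsequence, a contradiction. ∎

**Proof of Theorem 2.**

*Step 1: one alternative per window.* Let $N=\lfloor e^\ell/\ell\rfloor$. For $j=1,\dots,N$, put $y_j=q+(j-1)g$ and $\nu_j=\nu(y_j)$. Since $Ng\le m/(\ell\sqrt n)$, both $y_j-q$ and $\nu_j-v$ are $o(n^{-1/2})$, uniformly in $j$.

If $V<\infty$, fix $t\in\mathbb R$ and $\omega\ge0$, and put $b=v_n+t\sqrt V/r$. If $V=\infty$, put $\omega=0$ and fix $b>\max\{v,1-\bar c\}$. Let $\beta_j=b/\nu_j-1$. These numbers are bounded and eventually positive, and $r^2\beta_j^2=O(\ell)$. This follows from (A.2) in the first case and from $r^2=o(\ell)$ in the second.

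Lemma 2, applied to $(y_j,\beta_j,\omega)$, gives functions $R_j$ and laws $Q_j$. Uniformly in $j$,
$$c(Q_j)=a(q)-b-\frac{\omega w}{r}+o(1/r)=c_n-(b-v)-\frac{\omega w}{r}+o(1/r).\tag{A.8}$$

*Step 2: reduction to a Poisson experiment.* Let $\mathcal E=\{S=1\}\cup\bigcup_jW_{y_j}$. Let $\tilde Q_j$ have $P$-density $R_j$ on $\mathcal E$, and a constant density off $\mathcal E$ that makes it a probability. The constant is $1+O(\delta)$. By (A.5), $n\delta^2\to0$ and $dQ_j/dP\ge1/2$, the squared Hellinger distance between $Q_j$ and $\tilde Q_j$ is $o(1/n)$. Their $n$-fold products are thus within total variation $o(1)$, uniformly in $j$.

The laws $P,\tilde Q_1,\dots,\tilde Q_N$ have the same conditional distribution off $\mathcal E$. The point process of observations in $\mathcal E$ is therefore sufficient. Also, $\mathcal E$ has probability $o(1)$ uniformly over these laws. So any test can be replaced by a test $\varphi_n$ of a Poisson process on $\mathcal E$, with intensity $nP$ or $nR_jP$. Its rejection probabilities change by $o(1)$, uniformly in $j$.

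In Steps 3 and 4, $E$ denotes expectation under intensity $nP$. The likelihood ratio of the $j$th alternative is $\Lambda_0\Lambda_j$, where
$$\Lambda_0=\prod_{i:S_i=1}\{1-\omega\psi(O_i)/r\},\qquad\log\Lambda_j=r^2K(b,\nu_j)+(M_j-r^2b)\log(b/\nu_j),$$
and $M_j$ is the count in $W_{y_j}$. Under $E$, the variables $\Lambda_0,\dots,\Lambda_N$ are independent with mean one. The product $\Lambda_0$ has a $\mathrm{Poisson}(r^2)$ number of i.i.d. factors, so expanding the logarithm gives
$$\log\Lambda_0\rightsquigarrow\mathcal N(-\omega^2w/2,\ \omega^2w).$$

*Step 3: the truncated mixture.* Let
$$\bar\Lambda=\frac1N\sum_{j=1}^N\Lambda_j\mathbf 1\{\Lambda_j\le N/\ell\}.$$
Its variance is at most $1/\ell$. Its mean is the average over $j$ of the probability that $\log\Lambda_j\le\log(N/\ell)$ when $M_j\sim\mathrm{Poisson}(r^2b)$. Here $\log(N/\ell)=\ell+O(\log\ell)$.

If $V=\infty$, then $\log\Lambda_j=O_p(r^2)=o_p(\ell)$ under that law. Hence $\bar\Lambda\to1$ in $L^1$.

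If $V<\infty$, Taylor expansion and $r^2|\nu_j-v|\to0$ give
$$r^2K(b,\nu_j)=\ell+rst\sqrt V+O(1),\qquad\log(b/\nu_j)=s\{1+o(1)\},$$
uniformly in $j$. Under the $j$th alternative, $(M_j-r^2b)/r\rightsquigarrow\mathcal N(0,V)$, and so
$$(\log\Lambda_j-\ell)/(rs)\rightsquigarrow\mathcal N(t\sqrt V,V).$$
By (A.2), $\log\ell=o(rs)$. Hence $\bar\Lambda\to\Phi(-t)$ in $L^1$.

*Step 4: the inequalities.* For (i), take the test $\mathbf 1\{\hat L\ge\bar c\}$. By (A.8) and $a(q)\le1$, eventually $c(Q_j)<\bar c$ for all $j$. Honesty gives
$$\alpha+o(1)\ge E[\varphi_n\bar\Lambda]=E\varphi_n+o(1).$$

For $V<\infty$, take the test $\mathbf 1\{T(\hat L)\le\Delta\}$, and suppose that $t\sqrt V+\omega w>\Delta$. By (A.8), for large $n$, rejection implies $\hat L>c(Q_j)$ for all $j$. Honesty gives
$$\alpha+o(1)\ge\frac1N\sum_jE[\varphi_n\Lambda_0\Lambda_j]\ge E[\varphi_n\Lambda_0\bar\Lambda]=\Phi(-t)E[\varphi_n\Lambda_0]+o(1).\tag{A.9}$$
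The last equality uses $E\Lambda_0=1$ and the independence of $\Lambda_0$ and $\bar\Lambda$. Taking $\omega=0$ and letting $t\downarrow\Delta/\sqrt V$ proves (ii).

Next let $w>0$ and $\Delta\ge\sqrt Vt^*$. Take $t=t^*$ and $\omega=u/\sqrt w$, where $u>(\Delta-\sqrt Vt^*)/\sqrt w$. By (A.3) and (A.9), $\limsup E[\varphi_n\Lambda_0]\le\Phi(-u^*)$. Lemma 1 gives $\limsup E\varphi_n\le\Phi(u-u^*)$. As $u$ decreases to its lower limit, this tends to $\Phi(\{\Delta-\kappa(V,w)\}/\sqrt w)$.

Thus no honest bound exceeds either branch of (iii). Theorem 3(ii), whose proof does not use Theorem 2, shows that the second branch is attained.

*Step 5: attaining the first branch.* Let $t_0=\Delta/\sqrt V<t^*$ and $p_0=\alpha/\Phi(-t_0)$. Define $u_0$ by $\Phi(-u_0)=p_0$. Then $u_0>u^*$, so by (A.3),
$$0<\sqrt{w/V}\,\lambda(t_0)<\lambda(u_0).$$
Let $Z$ be standard normal. Slide an interval of probability $p_0$ from the symmetric position toward $[u_0,\infty)$. The conditional mean of $Z$ on it moves continuously from $0$ toward $\lambda(u_0)$. So there is a compact interval $\mathcal A$ with
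$$\Pr(Z\in\mathcal A)=p_0,\qquad E[Z\mid Z\in\mathcal A]=\sqrt{w/V}\,\lambda(t_0).$$
The function
$$\pi(u)=\Phi\big(-t_0+u\sqrt{w/V}\big)\Pr(Z-u\in\mathcal A)$$
is a product of log-concave functions, and its logarithmic derivative vanishes at zero. Hence $\pi(u)\le\pi(0)=\alpha$ for all $u$.

Let $a_n$ and $w_n$ be the values of $a(q)$ and $w(q)$ under $P_n$. Put $b_n=v_n+\ell^{-1/4}/r$ and $\rho=\ell$. Report $c_n-(v_n-v)-\Delta/r$ if, for all $y\in I$,
$$\hat\nu(y)\le b_n,\qquad r\{\hat a(y)-a_n\}/\sqrt w\in\mathcal A,\qquad|\hat w(y)-w_n|\le\epsilon .$$
Otherwise report $-\infty$. By Lemmas 3 and 4, under $P_n$ we have $T=\Delta$ with probability tending to $p_0$.

To check honesty, take laws $Q_n\in\mathcal P_{\delta_n}$ whose frontiers lie below the finite reported value. Let $a',\nu',w'_n$ denote their values of $a,\nu,w$ at their own quantiles. Pass to a subsequence on which $w'_n$ converges and
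$$r(\nu'-b_n)/\sqrt V\to t,\qquad r(a_n-a')/\sqrt w\to u$$
in $[-\infty,\infty]$. By Lemma 3, the probability of a finite report tends to zero unless $w'_n\to w$, $u$ is finite, and $t<\infty$.

In that remaining case, the condition on the frontier gives $\sqrt Vt+\sqrt wu\ge\Delta$. So $t$ is finite and $\nu'\to V$. Lemma 3 bounds the limiting error probability by $\Phi(-t)\Pr(Z-u\in\mathcal A)\le\pi(u)\le\alpha$. ∎

**Proof of Theorem 3.** For honesty it suffices to consider arbitrary sequences $P_n\in\mathcal P_{\delta_n}$, and we may pass to subsequences. By Lemma 3, we may work on the event $q\in I$.

*Part (i).* Let $\sigma_n^2=w(q)+\nu(q)+\epsilon$, and let $\hat\sigma_n^2$ be its sample analog. Lemma 3 gives $\hat\sigma_n/\sigma_n\to_p1$. An error of $\hat L_0(z)$ implies $A-B>z\hat\sigma_n$. Along subsequences, $(A-B)/\sigma_n$ has a centered normal limit with variance at most one.

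For fixed $z>0$, the limiting error probability is therefore at most $\Phi(-z)$. This proves honesty. By monotonicity in $z$, it also shows that the error probability of $\hat L_0(\rho)$ tends uniformly to zero.

If $n\delta^2\to\infty$, the stated $\rho$ satisfies the conditions of Lemma 4(a) and (b). Under Assumption 2,
$$r\{c_n-\hat L_0(z_\alpha)\}=B-A+z_\alpha\sigma+o_p(1),$$
and Lemma 3 gives the limit.

*Part (ii), honesty.* Until the last paragraph, $n$ denotes the size of the main sample. We condition on the pilot sample. It then suffices to treat $\hat L[b]$ for an arbitrary deterministic sequence $b\in[\epsilon,\delta^{-1/2}]$. By part (i), errors in the second case of its definition are negligible.

Put $d_n=r\{\nu(q)-b\}$. An error in the first case implies
$$B\le-d_n\quad\text{and}\quad A\ge\kappa(b,\hat w(q))-d_n.\tag{A.10}$$
Let $\sigma_n^2=b+w(q)$. Pass to a subsequence on which
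$$b/\sigma_n^2\to v',\qquad w(q)/\sigma_n^2\to w'=1-v',\qquad d_n/\sigma_n\to d\in[-\infty,\infty].$$
By homogeneity and continuity, $\kappa(b,\hat w(q))/\sigma_n\to_p\kappa':=\kappa(v',w')$.

If $d=-\infty$, the second event in (A.10) has vanishing probability, because $A/\sigma_n$ is tight. If $d=\infty$, the first event has probability at most $\nu(q)/d_n^2=b/d_n^2+1/(rd_n)\to0$.

If $d$ is finite, then $\nu(q)/\sigma_n^2\to v'$ and $\delta\nu(q)\to0$. By Lemma 3 and the portmanteau theorem, the limiting probability of (A.10) is at most
$$\Pr(\sqrt{v'}Z\le-d)\,\Pr(\sqrt{w'}Z\ge\kappa'-d),$$
with $Z$ standard normal. This product is at most $\alpha$ in each of the following cases.

- If $v',w'>0$, it equals $\Phi(-t)\Phi(-u)$ for a pair with $\sqrt{v'}t+\sqrt{w'}u=\kappa'$. If it exceeded $\alpha$, slightly increasing $t$ would contradict (5).
- If $w'=0$, then $\kappa'=z_\alpha$. The product vanishes unless $d\ge z_\alpha$, and then its first factor is at most $\alpha$.
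- If $v'=0$, then $\kappa'=z_\alpha$. The product vanishes unless $d\le0$, and then its second factor is at most $\alpha$.

*Part (ii), limit law.* Let Assumption 2 hold with $V<\infty$. Both $\|\hat F_0-F_Y\|_\infty$ and $\hat q_0-q$ are $O_p(n_0^{-1/2})$. Since $f$ is Lipschitz, $\hat v-v=O_p(n_0^{-1/4})$.

The solution $b>v$ of $r^2K(b,v)=\ell$ has derivative $(b/v-1)/\log(b/v)$ with respect to $v$. This is bounded near the true $v$, uniformly in $n$, because $\ell/r^2$ is bounded. Therefore
$$r(\hat v_n-v_n)=O_p(rn_0^{-1/4})=O_p(e^{-\ell/2}\ell^{1/4})=o_p(\ell^{-1/4}).$$
By Lemma 4(c), the first case in the definition of $\hat L[\hat b]$ applies with probability tending to one. By Lemma 4(a) and continuity of $\kappa$,
$$\hat L_1=\hat a(q)-v_n-\kappa(V,w)/r+o_p(1/r).$$
By (A.1), $c_n=a(q)-v+o(1/r)$. Thus
$$T(\hat L_1)=\kappa(V,w)-A+o_p(1)\rightsquigarrow\mathcal N(\kappa(V,w),w).$$

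Finally, returning to the full sample size changes $r$ and $\ell/r^2$ by factors $1+O(1/\ell)$. Since $K(\cdot,v)$ is convex and vanishes at $v$, the penalty $v_n-v$ also changes by a factor $1+O(1/\ell)$. By (A.2), this change is $O(\ell^{-1/2}/r)$, so the limit is unaffected. ∎

**Proof of Corollary 1.** Here $n\delta^2\to0$ and
$$\ell=\tfrac12\log(1/\delta)-\tfrac12\log(n\delta)\sim\tfrac12\log(1/\delta).$$
If $\gamma=0$, then $V=\infty$ and Theorem 2(i) applies. Otherwise, (4) gives $K(V,v)=1/(2\gamma)$. The event $\hat L\ge\bar c$ is the event
$$T(\hat L)\le r\{c_n-\bar c-(v_n-v)\}.$$
If $\gamma<\gamma^*$, then $V-v>c_\infty-\bar c$, so the right side tends to $-\infty$. Apply Theorem 2(ii) and let $\Delta\to-\infty$. If $\gamma>\gamma^*$, the right side tends to $+\infty$, and $T(\hat L_1)$ is tight by Theorem 3(ii). ∎
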